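\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}

\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\hsp}{hsp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\begin{frontmatter}

\title{Exact Conditions for Homomorphic Sensing}
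\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In homomorphic sensing a signal is observed through an unknown member of a finite set of linear maps. The known general guarantees of unique recovery, for a generic subspace or subspace arrangement of dimension $d$, are only sufficient and require maps of rank at least $2d$. We give conditions that are necessary and sufficient, for arbitrary maps over the real or the complex numbers. They cover every algebraic cone under a generic linear map and every semi-algebraic set under a generic affine map. They involve only the ranks of linear combinations and concatenations of two maps, together with a few dimensions attached to the signal set. For cones, the same conditions give Lipschitz stability at every noise level. As applications, we find the exact number of generic measurements for unlabeled sensing, partially shuffled data and real phase retrieval on an arbitrary algebraic cone.
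\end{abstract}

\begin{keyword}
homomorphic sensing, unlabeled sensing, real phase retrieval, matrix pencils, secant varieties.
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{The homomorphic sensing property}

Let $\bbH$ denote $\bbR$ or $\bbC$, and let $\cT$ be a non-empty finite set of $m\times n$ matrices over $\bbH$. A signal $v$ from a known set $\cX\subset\bbH^n$ is observed as $Tv$, and we are not told which $T\in\cT$ was used. The question, raised in \cite{Tsa,TP}, is whether $Tv$ determines $v$. To allow for an unavoidable scalar ambiguity, such as a sign, we fix a finite subgroup $\Lambda$ of $\bbH^*$.

\begin{definition}[homomorphic sensing property \cite{Tsa,TP,PT}]
We write $\hsp_\Lambda(\cX,\cT)$ if
\[
\forall v_1,v_2\in\cX,\ \forall T_1,T_2\in\cT,\qquad T_1v_1=T_2v_2\ \Rightarrow\ v_2\in\Lambda v_1 .
\]
The subscript is dropped when $\Lambda=\{1\}$.
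\end{definition}

We determine exactly when this property holds for signal sets in general position. General position is modeled by a fixed set $\cM\subset\bbH^N$ and a generic matrix $X\in\bbH^{n\times N}$, so that the property to be studied is $\hsp_\Lambda(\cM,\cT X)$, where $\cT X:=\{TX:T\in\cT\}$. When $X$ is injective, this is the same as $\hsp_\Lambda(X\cM,\cT)$. Table \ref{table:results} lists the results.

\begin{table}[h!]
\centering
\begin{tabular}{ll}\toprule
Theorem \ref{thm:cone} & necessary and sufficient conditions for an algebraic cone and arbitrary $\cT$\\
Theorem \ref{thm:linear} & the same for a generic subspace or subspace arrangement\\
Theorem \ref{thm:affine} & the same for a generic affine image of a semi-algebraic set\\
Theorem \ref{thm:noise} & global stability under the conditions of Theorem \ref{thm:cone}\\
Theorem \ref{thm:app} & exact measurement numbers for permutations, selections and sign changes\\
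\bottomrule
\end{tabular}
\caption{Summary of the results.}\label{table:results}
\end{table}

\subsection{Examples and related work}

Suppose first that $\cT$ contains only the identity. Then we are asking whether a generic linear map is injective on $\cM$. For a cone, the answer is governed by the dimension of $\cM-\cM$. This is the classical theory of generic projections; see \cite{Harris}, and \cite{BGMV,Xu} for its use in compressed sensing and matrix recovery.

In \emph{unlabeled sensing}, $\cT$ consists of the $m\times n$ \emph{selection matrices}, whose rows are distinct standard basis vectors. For $\cM=\bbR^d$ with $d\ge2$, the threshold is $m\ge 2d$ \cite{UHV}; see also \cite{HLS}. The same bound suffices when signs are lost as well \cite{LS}, and for $d$-sparse vectors \cite{PT,PWT}. The variant in which only a few entries are shuffled was studied statistically in \cite{SB}.

In \emph{real phase retrieval}, $\cT$ consists of the $m\times m$ diagonal sign matrices and $\Lambda=\{\pm1\}$. The threshold is $2d-1$ for $\bbR^d$ \cite{BCE}, and $\min\{2d,2N-1\}$ for the $d$-sparse vectors of $\bbR^N$ \cite{WX,AT}.

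For non-linear signal sets, the closest work is that of Bendory, Dym, Edidin and Suresh \cite{BDES}. For a finite group $\cT$ of orthogonal $n\times n$ matrices, their Theorem 2.2 gives unique recovery on a generic affine image of a $d$-dimensional semi-algebraic set when $n>2d$, and recovery up to sign on a generic linear image. Amir, Bendory, Dym and Edidin \cite{ABDE} proved Lipschitz stability for products of orthogonal groups. For the group of sign matrices, their bound for sparse vectors and smooth cones is $n>4d$. Both papers also treat groups of positive dimension, which we do not.

\subsection{Existing homomorphic sensing theory}\label{sec:existing}

For $T_1,T_2\in\cT$, let $\cU_{T_1,T_2}$ be the set of $w\in\bbC^n$ such that $T_1w=\lambda T_2w\neq0$ for some complex $\lambda\ne1$. Peng and Tsakiris \cite[Theorem 1]{PT} proved that a generic $d$-dimensional subspace $\cV$ satisfies $\hsp(\cV,\cT)$ if
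\begin{equation}\label{eq:PT}
\rank (T)\ge 2d\quad\text{and}\quad \codim(\cU_{T_1,T_2})\ge d,\qquad \forall\, T,T_1,T_2\in\cT .
\end{equation}
They extended this to generic subspace arrangements, and showed that over $\bbC$ the codimension bound is necessary. Tsakiris \cite{Tsa} works over any infinite field and lets one map of a pair have rank as low as $d$. In exchange he bounds the dimension of a larger locus, and the other map must still have rank at least $2d$. Dokmani\'c \cite{Dok} treated invertible diagonalizable maps with $n\ge2d$, and gave a partial converse.

These results leave open what happens in general when the ranks lie between $d$ and $2d$, where both outcomes occur. They also do not address non-linear signal sets.

\section{Main Results}

We state the criterion for cones in \S\ref{sec:cone} and specialize it to subspaces in \S\ref{sec:linear}. Semi-algebraic sets, noise and applications follow in \S\S\ref{sec:affine}--\ref{sec:app}. The proofs are in \S\ref{sec:proofs} and \S\ref{sec:appendix}.

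To an ordered pair $T_1,T_2\in\cT$, where $T_1=T_2$ is allowed, we attach the numbers
\[
\rho:=\rank[T_1\ \ T_2],\qquad r_\lambda:=\rank(T_1-\lambda T_2)\quad(\lambda\in\bbH),\qquad r_\Lambda:=\min_{\lambda\in\Lambda}r_\lambda .
\]
To irreducible varieties $\cM_1,\dots,\cM_t\subset\bbH^N$ we attach
\[
d_i:=\dim(\cM_i),\qquad d:=\max_i d_i,\qquad \sigma_{ij}:=\dim(\cM_i-\cM_j),
\]
where $\cM_i-\cM_j=\{x-y:x\in\cM_i,\ y\in\cM_j\}$. Thus $\max\{d_i,d_j\}\le\sigma_{ij}\le d_i+d_j$.

\subsection{Homomorphic sensing of an algebraic cone}\label{sec:cone}

By a \emph{cone} we mean an algebraic variety that is closed under multiplication by scalars. Finite unions of subspaces, in any mutual position, are cones. So are the matrices of bounded rank. The following is our main result.

\begin{theorem}[homomorphic sensing of a cone]\label{thm:cone}
Let $\cM=\cM_1\cup\dots\cup\cM_t$ be a union of non-zero irreducible cones in $\bbH^N$. Then $\hsp_\Lambda(\cM,\cT X)$ holds for a generic $X\in\bbH^{n\times N}$ if and only if every pair $T_1,T_2\in\cT$ satisfies
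\begin{align}
r_\lambda&\ge d, &&\forall\,\lambda\in\bbH\setminus\Lambda,\label{eq:A}\\
\rho&\ge\min\{d_i+d_j,\ \sigma_{ij}+r_\Lambda\}, &&\forall\, i,j.\label{eq:B}
\end{align}
Otherwise the property fails on a non-empty Euclidean open set of matrices $X$, and for a generic $X$ if $\bbH=\bbC$.
\end{theorem}

At $\lambda=0$, condition \eqref{eq:A} says that every map has rank at least $d$. The two terms in \eqref{eq:B} correspond to two reasons for uniqueness. Either the equation $T_1Xx=T_2Xy$ imposes as many conditions as $(x,y)$ has parameters, or the measurements on which $T_1$ and some $\lambda T_2$, $\lambda\in\Lambda$, agree already determine the signal. The theorem shows that there is no third reason.

\begin{remark}
Over $\bbR$, failure on an open set cannot be strengthened to generic failure. For $4\times4$ matrices of rank at most one we have $\sigma_{11}=12$, yet Xu \cite{Xu} found $11$ real measurements that are injective on them. By compactness, all nearby measurements are injective too.
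\end{remark}

\subsection{Homomorphic sensing of subspaces and subspace arrangements}\label{sec:linear}

Following \cite{PT}, consider subspaces $\cV_1,\dots,\cV_\ell$ of $\bbH^n$ of positive dimensions $e_1,\dots,e_\ell$, and non-empty subsets $I_1,\dots,I_t$ of $\{1,\dots,\ell\}$. Put $\cV_I:=\sum_{k\in I}\cV_k$ and $e(I):=\min\{n,\sum_{k\in I}e_k\}$.

\begin{theorem}[homomorphic sensing of subspaces]\label{thm:linear}
\leavevmode
\begin{enumerate}
\item[i)] A generic subspace $\cV\subset\bbH^n$ of dimension $d\ge1$ satisfies $\hsp_\Lambda(\cV,\cT)$ if and only if every pair $T_1,T_2\in\cT$ satisfies
\begin{equation}\label{eq:single}
r_\lambda\ge d\ \ \text{for all }\lambda\in\bbH\setminus\Lambda,\qquad\text{and}\qquad \rho\ge d+\min\{d,r_\Lambda\}.
\end{equation}
\item[ii)] A generic arrangement $(\cV_1,\dots,\cV_\ell)$ satisfies $\hsp_\Lambda(\bigcup_i\cV_{I_i},\cT)$ if and only if every pair satisfies \eqref{eq:A} and \eqref{eq:B} with $d_i=e(I_i)$ and $\sigma_{ij}=e(I_i\cup I_j)$.
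\end{enumerate}
In both parts and over both fields, the property fails generically if the conditions are violated.
\end{theorem}

This contains Theorems 1 and 2 of \cite{PT}. Indeed, \eqref{eq:PT} gives $\rho\ge r_0\ge2d$. If $r_\lambda<d$ for some $\lambda\neq0,1$, then $\ker(T_1-\lambda T_2)\setminus\ker(T_2)$ would be a subset of $\cU_{T_1,T_2}$ of codimension less than $d$. The version up to sign is recovered in the same way.

For an example beyond \eqref{eq:PT}, let $n\ge 2d$, let $\Lambda=\{1\}$, and let $\cT$ consist of the diagonal $0/1$ matrices of rank $k$. Condition \eqref{eq:A} reads $k\ge d$. Two supports that share $a$ indices give $\rho=2k-a$ and $r_1=2k-2a$, so the second condition in \eqref{eq:single} fails precisely when $2k-2d<a<d$. Hence $\hsp(\cV,\cT)$ holds generically if and only if $k\ge\lfloor 3d/2\rfloor$, whereas \eqref{eq:PT} asks for $k\ge2d$.

\subsection{Homomorphic sensing of a semi-algebraic set}\label{sec:affine}

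If the generic map is affine, then homogeneity is not needed. Let $\cS\subset\bbH^N$ be non-empty, and semi-algebraic if $\bbH=\bbR$ or constructible if $\bbH=\bbC$. Let $\cM_1,\dots,\cM_t$ be the irreducible components of its Zariski closure. One more invariant enters, the dimension of the set of secant directions:
\[
\pi_{ij}:=\dim\{[x-y]\in\bbP^{N-1}:x\in\cM_i,\ y\in\cM_j,\ x\neq y\},
\]
where the empty set has dimension $-1$.

\begin{theorem}[homomorphic sensing of a semi-algebraic set]\label{thm:affine}
The property
\begin{equation}\label{eq:affhsp}
\forall x,y\in\cS,\ \forall T_1,T_2\in\cT,\qquad T_1(Xx+b)=T_2(Xy+b)\ \Rightarrow\ x=y
\end{equation}
holds for a generic $(X,b)\in\bbH^{n\times N}\times\bbH^n$ if and only if, for every pair $T_1,T_2\in\cT$ and all $i,j$,
\begin{equation}\label{eq:C}
\rho>\min\Big\{d_i+d_j,\ \ d_j+\rank(T_1),\ \ d_i+\rank(T_2),\ \ \pi_{ij}+r_1,\ \ \sigma_{ij}+\min_{\lambda\ne0,1}r_\lambda\Big\}.
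\end{equation}
Otherwise it fails on a non-empty Euclidean open set.
\end{theorem}

Taking $\cS=\bbH^d$, so that $\sigma_{11}=d$ and $\pi_{11}=d-1$, settles the case of a generic affine subspace, whose direct treatment was left open in \cite[Remark 1]{PT}.

As another instance, let $\cT$ be the group of $m\times m$ permutation matrices and let $d\geq2$. The identity and an $m$-cycle have $r_\lambda\ge m-1$ for all $\lambda$, and a component of dimension $d$ has $\pi_{ii}\ge\sigma_{ii}-1\ge1$. So \eqref{eq:C} reduces to $m>2d$. For this group the bound of \cite{BDES} is therefore exact for every set of dimension at least two.

\subsection{Noisy homomorphic sensing}

For cones, stability requires no more than uniqueness does. All norms are Euclidean.

\begin{theorem}[noisy homomorphic sensing]\label{thm:noise}
In the setting of Theorem \ref{thm:cone}, assume \eqref{eq:A} and \eqref{eq:B} for all pairs. Then for a generic $X$ there is a $\gamma>0$ such that
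\begin{equation}\label{eq:lip}
\|T_1Xx-T_2Xy\|\ge\gamma\min_{\lambda\in\Lambda}\|y-\lambda x\|,\qquad\forall x,y\in\cM,\ \forall T_1,T_2\in\cT.
\end{equation}
Consequently, let $w=T^*Xx^*+\epsilon$ with $T^*\in\cT$, $x^*\in\cM$ and arbitrary $\epsilon\in\bbH^m$. Then every minimizer $(\hat T,\hat x)$ of $\|w-TXx\|$ over $\cT\times\cM$ satisfies $\min_{\lambda\in\Lambda}\|\hat x-\lambda x^*\|\le2\|\epsilon\|/\gamma$.
\end{theorem}

Theorem 3 of \cite{PT} gives an explicit error formula for one subspace and small noise. Our constant is not explicit, but the noise is unrestricted and the cone may be singular. For unions of subspaces, \eqref{eq:lip} follows from uniqueness by linear algebra, so the content of Theorem \ref{thm:noise} lies in the non-linear case.

\subsection{Applications of homomorphic sensing theory}\label{sec:app}

A \emph{signed selection} is a selection matrix with some rows multiplied by $-1$. For $\cM$ as in Theorem \ref{thm:cone}, put
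\[
\mu(\delta):=\max_{i,j}\min\{d_i+d_j,\ \sigma_{ij}+\delta\}.
\]

\begin{theorem}[unlabeled sensing and real phase retrieval on a cone]\label{thm:app}
Let $\cT$ be any set of $m\times n$ selections with $\Lambda=\{1\}$, or any set of signed selections with $\Lambda=\{\pm1\}$. Let $\delta$ be the maximum of $r_\Lambda$ over all pairs in $\cT$. Then $\hsp_\Lambda(\cM,\cT X)$ holds for a generic $X$ if and only if $m\ge\mu(\delta)$. For $n\geq2$, this condition takes the following forms.
\begin{enumerate}
\item[i)] All selections, or all signed selections: $m\ge2d$.
\item[ii)] All permutations that move at most $k$ entries, where $1\le k\le m=n$: $m\ge\mu(2k-2)$.
\item[iii)] All sign matrices: $m\ge2d-1$ if $\cM$ has only one irreducible component of dimension $d$ and that component is linear, and $m\ge2d$ otherwise.
\end{enumerate}
\end{theorem}

For $\cM=\bbH^d$, part ii) gives the threshold $\min\{2d,\ d+2k-2\}$. For $p\times q$ matrices of rank at most $s$, with $2s\le\min\{p,q\}$, we have $d=s(p+q-s)$ and $\sigma_{11}=2d-2s^2$. The threshold in ii) is then $2d-2\max\{0,\ s^2-k+1\}$, and losing all the labels costs exactly $2s^2$ extra measurements. By Theorem \ref{thm:noise}, recovery is stable at each of these thresholds. In particular, for sign matrices and algebraic cones, $m\ge2d$ replaces the bound $m>4d$ of \cite{ABDE}.

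\section{Preliminaries}

Varieties are zero sets over $\bbH$, in affine or projective space. A property holds for a \emph{generic} point of an irreducible variety if it holds on a non-empty Zariski open subset. We call a set \emph{tame} if it is semi-algebraic ($\bbH=\bbR$) or constructible ($\bbH=\bbC$). Its dimension is that of its Zariski closure. We use the following standard facts; see \cite{BCR} for $\bbR$ and \cite{Harris} for $\bbC$.
\begin{enumerate}
\item[(F1)] A projection of a tame set is tame and has no larger dimension. A tame set that projects to $\cZ$ with fibers of dimension at most $k$ has dimension at most $\dim(\cZ)+k$.
\item[(F2)] The non-singular points of an irreducible variety $\cM$ form a non-empty Zariski open subset, which is an $\bbH$-analytic manifold of dimension $\dim(\cM)$. Its tangent space at $x$ is the kernel of the Jacobian matrix, at $x$, of generators of the ideal of $\cM$. Non-empty Euclidean open subsets of this manifold are Zariski dense, and every Zariski dense tame subset of $\cM$ contains one. Products of irreducible varieties are irreducible.
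\item[(F3)] The dimension of the image of a rational map on an irreducible variety is the rank of its differential at a generic point.
\end{enumerate}
A case of (F3) is Terracini's lemma: if $\cE_1,\cE_2$ are the tangent spaces at a generic $(x,y)\in\cM_i\times\cM_j$, then $\dim(\lambda\cM_i-\cM_j)=\dim(\cE_1+\cE_2)=\sigma_{ij}$ for every $\lambda\ne0$.

The next lemma is the usual incidence count, familiar in this area since \cite{BCE}.

\begin{lemma}\label{lem:count}
Consider a tame family of linear subspaces of $\bbH^{n\times N}$, indexed by a tame set $\cZ$, all of codimension greater than $\dim(\cZ)$. Then a generic $X$ lies in none of them. In particular, if a cone has dimension at most $\rank(F)$, then for a generic $X$ it meets $\ker(FX)$ only at $0$.
\end{lemma}
\begin{proof}
By (F1), the union of the subspaces has dimension less than $nN$. For the last claim, let $\cZ$ be the projectivized cone and note that for $z\neq0$ the condition $FXz=0$ has codimension $\rank(F)$. \qed
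\end{proof}

We often combine this with the fact that $X\mapsto(Xx,Xy)$ is surjective when $x,y$ are linearly independent. For such $x,y$, the condition $T_1Xx=T_2Xy$ has codimension $\rho$.

Now fix $T_1,T_2$ and put $\cR:=\im(T_1)+\im(T_2)$, a space of dimension $\rho$. Let $P_\lambda$ be the orthogonal projection of $\bbH^m$ with kernel $\im(T_1-\lambda T_2)$. It plays the role that left eigenvectors play in the proof of \cite[Proposition 2]{Tsa}.

\begin{lemma}\label{lem:pencil}
i) $P_\lambda T_1=\lambda P_\lambda T_2$ and $\rank(P_\lambda T_2)=\rho-r_\lambda$. ii) $r_\lambda+r_{\lambda'}\ge\rho$ for $\lambda\neq\lambda'$. iii) If $\im(T_1)\cap\im(T_2)\neq0$, then $r_\lambda>\rho/2$ for all but finitely many $\lambda$.
\end{lemma}
\begin{proof}
Adding either $\im(T_2)$ or $\im(T_1-\lambda'T_2)$ to $\im(T_1-\lambda T_2)$ gives $\cR$. This yields i) and ii). In iii) we have $\rank(T_1)+\rank(T_2)>\rho$. So some minor of $\alpha T_1-\beta T_2$ of size greater than $\rho/2$ is a non-zero form in $(\alpha,\beta)$, and it has finitely many zeros in $\bbP^1$. \qed
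\end{proof}

Given subspaces $\cE_1,\cE_2\subset\bbH^N$, we call $X$ \emph{spanning} if $T_1X\cE_1+T_2X\cE_2=\cR$. This is an open condition on $X$. The necessity of our conditions rests on the next two lemmas, which are proved in \S\ref{sec:appendix}.

\begin{lemma}\label{lem:span}
Let $a_1,a_2,\sigma$ be the dimensions of $\cE_1$, $\cE_2$ and $\cE_1+\cE_2$. A generic $X$ is spanning if
\[
\rho\le\min\Big\{a_1+a_2,\ \ a_2+\rank(T_1),\ \ a_1+\rank(T_2),\ \ \sigma+\min_{\lambda\neq0}r_\lambda\Big\}.
\]
\end{lemma}

The second lemma moves a solution found in the tangent spaces to the points of tangency.

\begin{lemma}\label{lem:tangent}
Let $\cM_i,\cM_j\subset\bbH^N$ be irreducible varieties. For a generic $(x,y)\in\cM_i\times\cM_j$, with tangent spaces $\cE_1$ at $x$ and $\cE_2$ at $y$, the following hold for every spanning $X_0$.
\begin{enumerate}
\item[i)] Suppose that $\cM_i,\cM_j$ are non-zero cones and $\sigma_{ij}\ge2$. Then $x,y$ are linearly independent, and for every linearly independent pair $(u,v)\in\cE_1\times\cE_2$ there is a spanning $X_1$ with $X_1x=X_0u$ and $X_1y=X_0v$.
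\item[ii)] Suppose that $0\ne x-y\in\cE_1+\cE_2$. Then for every non-zero $w\in\cE_1+\cE_2$ there is a spanning $X_1$ with $X_1(x-y)=X_0w$.
\end{enumerate}
\end{lemma}

\section{Proofs}\label{sec:proofs}

Theorem \ref{thm:cone} is proved first. Theorems \ref{thm:linear}, \ref{thm:noise} and \ref{thm:app} build on it, while Theorem \ref{thm:affine} uses only the preliminaries.

\subsection{Proof of Theorem \ref{thm:cone}}

For fixed $T_1,T_2,X$, call $(x,y)$ a \emph{collision} if $T_1Xx=T_2Xy$. Call it \emph{bad} if moreover $y\notin\Lambda x$. We prove the following three statements below.

\begin{prop}\label{prop:suff}
Assume \eqref{eq:A} for all pairs. If $T_1,T_2,i,j$ satisfy \eqref{eq:B}, then a generic $X$ has no bad collision in $\cM_i\times\cM_j$.
\end{prop}

\begin{prop}\label{prop:necA}
If $T_1,T_2$ violate \eqref{eq:A}, then every $X$ in a non-empty Euclidean open set has a bad collision in $\cM\times\cM$.
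\end{prop}

\begin{prop}\label{prop:necB}
Assume \eqref{eq:A} for all pairs. If $T_1,T_2,i,j$ violate \eqref{eq:B}, then every $X$ in a non-empty Euclidean open set has a bad collision in $\cM_i\times\cM_j$.
\end{prop}

There are finitely many choices of $T_1,T_2,i,j$, so Proposition \ref{prop:suff} gives sufficiency. Propositions \ref{prop:necA} and \ref{prop:necB} give necessity, since a non-empty Euclidean open set meets every non-empty Zariski open set. Over $\bbC$, the set of $X$ for which the property fails is constructible. If it has an interior point, then it contains a non-empty Zariski open set. \qed

\subsubsection{Proof of Proposition \ref{prop:suff}}\label{sec:suff}

\emph{Case 1: $\rho\ge\sigma_{ij}+r_\lambda$ for some $\lambda\in\Lambda$.} By Lemma \ref{lem:pencil},
\begin{equation}\label{eq:proj}
P_\lambda(T_1Xx-T_2Xy)=P_\lambda T_2X(\lambda x-y),
\end{equation}
and $\rank(P_\lambda T_2)\ge\sigma_{ij}$. The vector $\lambda x-y$ lies in the Zariski closure of $\cM_i-\cM_j$, which is a cone of dimension $\sigma_{ij}$. By Lemma \ref{lem:count}, for a generic $X$ this cone meets $\ker(P_\lambda T_2X)$ only at $0$. So every collision has $y=\lambda x$.

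\emph{Case 2: $\rho\ge d_i+d_j$.} Both maps have rank at least $d$. Hence, for a generic $X$, neither $T_1X$ nor $T_2X$ annihilates a non-zero vector of $\cM$. If $\im(T_1)\cap\im(T_2)=0$, it follows that the only collision is $(0,0)$. So assume that the images meet non-trivially. It remains to exclude bad collisions with $x\ne0$ and $y\neq0$.

Up to a common scalar, the linearly independent pairs in $\cM_i\times\cM_j$ form a set of dimension at most $d_i+d_j-1<\rho$. Each imposes $\rho$ conditions on $X$, so Lemma \ref{lem:count} excludes them.

Any other bad collision is $(x,\lambda x)$, with $\lambda\notin\Lambda$, $0\neq x\in\cM_i\cap\cM_j$ and $(T_1-\lambda T_2)Xx=0$. Put $e:=\dim(\cM_i\cap\cM_j)$, so that $e\le d$ and $e\le\rho/2$. By Lemma \ref{lem:pencil} iii), only finitely many $\lambda\notin\Lambda$ have $r_\lambda\le\rho/2$. Lemma \ref{lem:count} excludes each of these, because $r_\lambda\ge d\ge e$. For the remaining $\lambda$, the pairs $([x],\lambda)$ form a set of dimension at most $e$, and each imposes $r_\lambda>e$ conditions. Lemma \ref{lem:count} excludes them all at once. \qed

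\subsubsection{Proof of Proposition \ref{prop:necA}}

Suppose that $F:=T_1-\lambda T_2$ has rank less than $d$, where $\lambda\notin\Lambda$. Choose $i$ with $d_i=d$, and a non-singular point $x\neq0$ of $\cM_i$ with tangent space $\cE$. As $\cM_i$ is a cone, $x\in\cE$. Since $\rank(F)\le d-1$, there is an $X_1$ with $X_1x=0$ and $FX_1\cE=\im(F)$.

The map $(X,x')\mapsto FXx'\in\im(F)$ vanishes at $(X_1,x)$, and its partial differential in $x'\in\cM_i$ is surjective there. By the implicit function theorem, every $X$ near $X_1$ has a non-zero $x'\in\cM_i$ with $FXx'=0$. Then $(x',\lambda x')$ is a bad collision. \qed

\subsubsection{Proof of Proposition \ref{prop:necB}}

Write $\sigma:=\sigma_{ij}$. Fix a generic $(x,y)\in\cM_i\times\cM_j$, with tangent spaces $\cE_1,\cE_2$. Then $\cE_1\cap\cE_2$ has dimension $c:=d_i+d_j-\sigma$. Let $\cK_X$ be the vector space of collisions in $\cE_1\times\cE_2$. The failure of \eqref{eq:B} gives
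\[
\dim(\cK_X)\ge d_i+d_j-\rho>\max\{0,\ c-r_\Lambda\}.
\]
For $\lambda\in\Lambda$, the elements $(u,\lambda u)$ of $\cK_X$ correspond to the kernel of $(T_1-\lambda T_2)X$ on $\cE_1\cap\cE_2$. For a generic $X$ this kernel has dimension $\max\{0,c-r_\lambda\}$, so these elements form a proper subspace of $\cK_X$. A vector space over $\bbH$ is not a finite union of proper subspaces. Hence a generic $X$ has a bad collision $(u,v)\in\cE_1\times\cE_2$.

Suppose first that $d_i=d_j=\sigma$. The Zariski closure of $\cM_i-\cM_j$ is irreducible and contains $\cM_i$ and $\cM_j$, so it equals both. Therefore
\begin{equation}\label{eq:lin}
d_i=d_j=\sigma_{ij}\ \Rightarrow\ \cM_i=\cM_j\text{ is a linear subspace}.
\end{equation}
In this case $\cE_1=\cE_2=\cM_i$, and we are done.

Otherwise $c<d$ and $\sigma\ge2$. We claim that, for a generic $X$, the bad collision $(u,v)$ is linearly independent. By \eqref{eq:A}, $T_1X$ is injective on $\cE_1$ and $T_2X$ is injective on $\cE_2$, so $u\ne0$ and $v\ne0$. The pairs $([u],\lambda)$ with $0\ne u\in\cE_1\cap\cE_2$ and $\lambda\notin\Lambda$ form a set of dimension at most $c$. For each of them, $(T_1-\lambda T_2)Xu=0$ imposes $r_\lambda\ge d>c$ conditions. Lemma \ref{lem:count} proves the claim.

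A generic $X$ is also spanning, by Lemma \ref{lem:span}. To check its hypothesis, note that $\rho<d_i+d_j$, and that $\rho<\sigma+r_\lambda$ for $\lambda\in\Lambda$. By \eqref{eq:A}, each of the numbers $d_j+\rank(T_1)$, $d_i+\rank(T_2)$ and $\sigma+r_\lambda$ with $\lambda\notin\Lambda$ is at least $d_i+d_j$.

Choose $X_0$ with both properties. Lemma \ref{lem:tangent} i) gives a spanning $X_1$ with $T_1X_1x=T_2X_1y$. Consider the map
\[
\bbH^{n\times N}\times\cM_i\times\cM_j\to\cR,\qquad (X,x',y')\mapsto T_1Xx'-T_2Xy'.
\]
It vanishes at $(X_1,x,y)$, and its partial differential in $(x',y')$ is surjective there because $X_1$ is spanning. By the implicit function theorem, every $X$ near $X_1$ has a collision $(x',y')\in\cM_i\times\cM_j$ near $(x,y)$. Such a pair is linearly independent, hence bad. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

Part i) is the case $\ell=t=1$ of ii). Represent an arrangement by a matrix $W=[W_1\ \cdots\ W_\ell]$, where the columns of $W_k$ are a basis of $\cV_k$. Let $W_I$ consist of the blocks indexed by $I$.

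A subspace contained in a finite union of subspaces lies in one of them. So the property holds if and only if, for all $T_1,T_2$ and all $I,J\in\{I_1,\dots,I_t\}$, there is a $\lambda\in\Lambda$ with
\[
\rank\begin{bmatrix}T_1W_I&-T_2W_J\end{bmatrix}=\rank\begin{bmatrix}T_1W_I&-T_2W_J\\ \lambda W_I&-W_J\end{bmatrix}.
\]
Let $\cO$ be the non-empty Zariski open set on which all these matrices, and the $W_I$ for all $I\subset\{1,\dots,\ell\}$, attain their maximal ranks. The ranks do not depend on the chosen bases, so $\cO$ defines an open set of arrangements. The property holds either everywhere or nowhere on $\cO$.

Fix $W\in\cO$, and put $\cM_i:=\cV_{I_i}$ and $N:=n$. Then $d_i=e(I_i)$ and $\sigma_{ij}=e(I_i\cup I_j)$. A generic $X\in\bbH^{n\times n}$ is invertible and satisfies $XW\in\cO$. For such an $X$, the property $\hsp_\Lambda(\cM,\cT X)$ is the required property of the arrangement $XW$. Now apply Theorem \ref{thm:cone}. \qed

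\subsection{Proof of Theorem \ref{thm:affine}}

Fix $T_1,T_2,i,j$. Put $\tilde X:=[X\ \ b]$ and $\tilde x:=(x,1)$. The equation in \eqref{eq:affhsp} reads $T_1\tilde X\tilde x=T_2\tilde X\tilde y$, and $\tilde x,\tilde y$ are linearly independent whenever $x\neq y$.

Assume \eqref{eq:C}. We show that a generic $\tilde X$ has no solution $(x,y)\in\cM_i\times\cM_j$ with $x\ne y$. If $\rho>d_i+d_j$, this is Lemma \ref{lem:count}. For the other terms, note that by \eqref{eq:proj} a solution satisfies $P_\lambda T_2\tilde X(\lambda\tilde x-\tilde y)=0$ for every $\lambda$. For fixed $\lambda$, the points $[\lambda\tilde x-\tilde y]\in\bbP^N$ form a set of dimension at most $d_j$ if $\lambda=0$, at most $\pi_{ij}$ if $\lambda=1$, and at most $\sigma_{ij}$ otherwise. If $\rho-r_\lambda$ exceeds this bound for one $\lambda$, then Lemma \ref{lem:count} applies. This covers the second, fourth and fifth terms of \eqref{eq:C}. The third is symmetric to the second.

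Now assume that \eqref{eq:C} fails. Then $\pi_{ij}\ge\rho-r_1\geq0$, so $x\neq y$ for a generic $(x,y)\in\cM_i\times\cM_j$. The set $\cS\cap\cM_i$ is Zariski dense in $\cM_i$, and likewise for $j$. By (F2), we may therefore choose the generic pair $(x,y)$ so that $\cS$ contains a neighborhood of $x$ in $\cM_i$ and a neighborhood of $y$ in $\cM_j$. Let $\cE_1,\cE_2$ be the tangent spaces, and put $z:=x-y$. By (F3),
\[
\pi_{ij}=\sigma_{ij}\ \text{ if }z\notin\cE_1+\cE_2,\qquad \pi_{ij}=\sigma_{ij}-1\ \text{ if }z\in\cE_1+\cE_2 .
\]
In particular $\rho\le\sigma_{ij}+r_1$, and Lemma \ref{lem:span} gives a spanning $X_0$.

We claim that some spanning $X_1$ has $P_1T_2X_1z=0$. If $z\notin\cE_1+\cE_2$, let $X_1$ agree with $X_0$ on $\cE_1+\cE_2$ and annihilate $z$. If $z\in\cE_1+\cE_2$, then $\rank(P_1T_2)=\rho-r_1\le\pi_{ij}<\sigma_{ij}$. So $P_1T_2X_0w=0$ for some non-zero $w\in\cE_1+\cE_2$, and Lemma \ref{lem:tangent} ii) provides $X_1$.

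By \eqref{eq:proj}, the vector $T_1X_1x-T_2X_1y$ lies in $\im(T_1-T_2)$. Hence $T_1(X_1x+b_1)=T_2(X_1y+b_1)$ for some $b_1$. Since $X_1$ is spanning, the implicit function theorem gives, for every $(X,b)$ near $(X_1,b_1)$, a solution $(x',y')\in\cM_i\times\cM_j$ near $(x,y)$. It has $x',y'\in\cS$ and $x'\neq y'$. \qed

\subsection{Proof of Theorem \ref{thm:noise}}

It is enough to prove \eqref{eq:lip} for fixed $T_1,T_2$ and for $(x,y)\in\cM_i\times\cM_j$. We follow the two cases of \S\ref{sec:suff}.

In Case 1, the kernel of $P_\lambda T_2X$ meets a closed cone containing all the vectors $\lambda x-y$ only at $0$. By compactness, $\|P_\lambda T_2Xz\|\ge\gamma\|z\|$ on that cone for some $\gamma>0$. Now \eqref{eq:proj} gives \eqref{eq:lip}.

In Case 2 we have $\rho\ge d_i+d_j$. For $\lambda\in\Lambda$, let $\Gamma_\lambda\subset\bbP^{2N-1}\times\bbP^{N-1}$ be the Zariski closure of
\[
\{([x:y],[\lambda x-y]):(x,y)\in\cM_i\times\cM_j,\ y\neq\lambda x\}.
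\]
This set is the graph of a map, so $\dim(\Gamma_\lambda)\le d_i+d_j-1<\rho$. We claim that, for a generic $X$, no point of $\Gamma_\lambda$ of the form $([x:\lambda x],[z])$ satisfies
\begin{equation}\label{eq:limit}
(T_1-\lambda T_2)Xx=0\qquad\text{and}\qquad P_\lambda T_2Xz=0 .
\end{equation}
If $x,z$ are linearly independent, then \eqref{eq:limit} imposes $r_\lambda+(\rho-r_\lambda)=\rho$ conditions, and Lemma \ref{lem:count} applies. If they are proportional, then $x$ is a non-zero vector of $\cM_i\cap\cM_j$ annihilated by both $(T_1-\lambda T_2)X$ and $P_\lambda T_2X$. One of $T_1-\lambda T_2$ and $P_\lambda T_2$ has rank at least $\rho/2\ge\dim(\cM_i\cap\cM_j)$, so Lemma \ref{lem:count} applies again.

Let $X$ satisfy this claim for every $\lambda\in\Lambda$, as well as the conclusion of Proposition \ref{prop:suff}. We finish with a compactness argument of the kind used in \cite{ABDE}. If no $\gamma$ exists, then there are unit vectors $(x_k,y_k)\in\cM_i\times\cM_j$ with
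\[
\|T_1Xx_k-T_2Xy_k\|<\frac1k\min_{\lambda\in\Lambda}\|y_k-\lambda x_k\|.
\]
Along a subsequence they converge to a collision. It must be $(x,\lambda x)$ with $x\ne0$ and $\lambda\in\Lambda$. The vectors $z_k:=\lambda x_k-y_k$ are non-zero, and $\|P_\lambda T_2Xz_k\|<\|z_k\|/k$ by \eqref{eq:proj}. A limit point $z$ of $z_k/\|z_k\|$ then gives a point $([x:\lambda x],[z])\in\Gamma_\lambda$ that satisfies \eqref{eq:limit}. This contradiction proves \eqref{eq:lip}.

Finally, a minimizer has residual at most $\|\epsilon\|$. So $\|T^*Xx^*-\hat TX\hat x\|\le2\|\epsilon\|$, and \eqref{eq:lip} gives the error bound. \qed

\subsection{Proof of Theorem \ref{thm:app}}

Every pair has $\rho=m$, so \eqref{eq:B} holds for all pairs if and only if $m\ge\mu(\delta)$. We show that this inequality implies \eqref{eq:A}. Let $\lambda\notin\Lambda$. Taking $i=j$ with $d_i=d$, we get
\begin{equation}\label{eq:alt}
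m\ge d+\delta\qquad\text{or}\qquad m\ge2d .
\end{equation}
In the first case, Lemma \ref{lem:pencil} ii) gives $r_\lambda\ge m-\delta\ge d$.

In the second case, it suffices to show that $r_\lambda\ge m/2$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Up to sign, the rows of $T_1-\lambda T_2$ are $\mathbf e_{p_a}-\lambda\varepsilon_a\mathbf e_{q_a}$ for $a=1,\dots,m$, where the $p_a$ are distinct, the $q_a$ are distinct, and $\varepsilon_a\in\Lambda$. The edges $p_a\to q_a$ form vertex-disjoint paths, cycles and loops, whose contributions to the rank add up. The rows of a path are linearly independent. A cycle with $l\ge2$ edges contains a path with $l-1\ge l/2$ edges. A loop gives a non-zero row, because $\lambda\varepsilon_a\neq1$. Thus $r_\lambda\ge m/2$, and the general statement is proved.

i) The bound $m\ge2d$ suffices because $\mu(\delta)\le2d$. For the converse, note that $\delta\ge\max\{1,m-1\}$. Indeed, for $m\ge2$ take $T_2=\Pi T_1$ with $\Pi$ an $m$-cycle, and for $m=1$ take two different selections. So the first alternative of \eqref{eq:alt} forces $d=1$ and $m\ge2$. Either way, $m\ge2d$.

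ii) Every $\Pi\in\cT$ has $\rank(\Pi-I)\le k-1$ and fixes the all-ones vector. Hence $\delta\le h-1$, where $h:=\min\{2k-1,m\}$. Equality holds: for the cycles $\Pi_1=(1\,\cdots\,k)$ and $\Pi_2=(k\,\cdots\,h)$, the product $\Pi_2^{-1}\Pi_1$ is an $h$-cycle. If $m\ge2k-1$, then $\delta=2k-2$ and we are done. Otherwise $\delta=m-1<2k-2$, and $m\ge\sigma_{ij}+\delta$ forces $d_i+d_j=2\le m$. Then both $m\ge\mu(\delta)$ and $m\geq\mu(2k-2)$ are equivalent to $m\ge2d$.

iii) Two sign matrices that differ in $a$ entries have $r_1=a$ and $r_{-1}=m-a$. So $\delta=\lfloor m/2\rfloor$, and the condition becomes $m\ge\max_{i,j}\min\{d_i+d_j,\ 2\sigma_{ij}-1\}$. This maximum is $2d-1$ or $2d$. It is $2d-1$ exactly when $\sigma_{ij}=d$ for all $i,j$ with $d_i=d_j=d$. By \eqref{eq:lin}, this is the stated case. \qed

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:span}}

Suppose first that $\im(T_1)\cap\im(T_2)=0$. Then $\rho=\rank(T_1)+\rank(T_2)$, and the hypothesis gives $\rank(T_k)\le a_k$ for $k=1,2$. So $T_kX\cE_k=\im(T_k)$ for a generic $X$, and we are done.

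Assume now that the images meet non-trivially. If $X$ is not spanning, then there is a non-zero linear form $\varphi$ on $\cR$ such that $\varphi T_1X$ vanishes on $\cE_1$ and $\varphi T_2X$ vanishes on $\cE_2$. The forms $\varphi T_1$ and $\varphi T_2$ are not both zero. We apply Lemma \ref{lem:count} to each of the following classes of $[\varphi]\in\bbP(\cR^*)$.

If $\varphi T_1$ and $\varphi T_2$ are linearly independent, then $\varphi$ imposes $a_1+a_2$ conditions on $X$. The class has dimension at most $\rho-1<a_1+a_2$.

If $\varphi T_1=0$, then $\varphi$ imposes $a_2$ conditions. The class has dimension $\rho-\rank(T_1)-1<a_2$. The case $\varphi T_2=0$ is symmetric.

If $\varphi T_1=\lambda\varphi T_2$ with $\lambda\neq0$, then $\varphi$ imposes $\sigma$ conditions. For fixed $\lambda$, the class has dimension $\rho-r_\lambda-1<\sigma$. This handles the values of $\lambda$ with $r_\lambda\le\rho/2$, of which there are finitely many by Lemma \ref{lem:pencil} iii). As $\lambda$ ranges over the other values, the pairs $([\varphi],\lambda)$ form a set of dimension at most the largest of the corresponding numbers $\rho-r_\lambda$. That is less than $\rho/2\le(a_1+a_2)/2\le\sigma$. \qed

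\subsection{Proof of Lemma \ref{lem:tangent}}

Let $J_i,J_j$ be the Jacobian matrices in (F2), so that $\cE_1=\ker J_i(x)$ and $\cE_2=\ker J_j(y)$. Put $\cC:=\cE_1\cap\cE_2$, and let $G$ be the group of linear automorphisms of $\bbH^N$ that preserve $\cE_1$ and $\cE_2$. Call an ordered basis of $\bbH^N$ \emph{adapted} if it lists a basis of $\cC$, then a completion of it to a basis of $\cE_1$, then a completion of it to a basis of $\cE_2$, and then further vectors. The group $G$ acts transitively on adapted bases.

i) If all pairs in $\cM_i\times\cM_j$ were linearly dependent, then $\cM_i=\cM_j$ would be a line and $\sigma_{ij}=1$. So a generic pair is independent. Also $x\in\cE_1$ and $y\in\cE_2$, because the varieties are cones.

If $J_j(y)x$ vanishes identically on $\cM_i\times\cM_j$, then $\cM_i\subset\cE_2$, and so $\cE_1=\cC$. If it does not, then $x\notin\cC$ for a generic pair. The same argument applies to $J_i(x)y$. Thus a generic $(x,y)$ belongs to the set $\cO$ of linearly independent pairs $(x',y')\in\cE_1\times\cE_2$ such that
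\[
x'\notin\cC\ \text{ unless }\cE_1=\cC,\qquad y'\notin\cC\ \text{ unless }\cE_2=\cC .
\]
This set is non-empty and Zariski open in $\cE_1\times\cE_2$, hence dense in the Euclidean topology.

Moreover, $\cO$ is a single $G$-orbit, because each of its pairs occupies the same positions in some adapted basis. Take $x'$ as the first completing vector for $\cE_1$ if $\cE_1\neq\cC$, and as the first basis vector of $\cC$ otherwise. Take $y'$ as the first completing vector for $\cE_2$ if $\cE_2\neq\cC$, and as the last basis vector of $\cC$ otherwise.

Hence there are $g_k\in G$ with $(g_kx,g_ky)\to(u,v)$. Since $u,v$ are linearly independent, for large $k$ there are automorphisms $h_k$ of $\bbH^N$, tending to the identity, with $h_kg_kx=u$ and $h_kg_ky=v$. Spanning is an open condition, so $X_0h_k$ is spanning for large $k$. As $g_k$ preserves $\cE_1$ and $\cE_2$, the matrix $X_1:=X_0h_kg_k$ is spanning too, and it has the required values.

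ii) If $J_i(x)(x-y)$ vanishes identically on $\cM_i\times\cM_j$, then $\cM_j\subset x+\cE_1$, and so $\cE_2\subset\cE_1$. If it does not, then $x-y\notin\cE_1$ for a generic pair. The same holds with the roles exchanged. Thus $x-y$ belongs to the set $\cO'$ of non-zero $z\in\cE_1+\cE_2$ such that, for $k=1,2$,
\[
z\notin\cE_k\ \text{ unless }\cE_k=\cE_1+\cE_2 .
\]
This set is dense in $\cE_1+\cE_2$, and it is again a single $G$-orbit. Indeed, if neither space contains the other, then $z=p+q$ with $p\in\cE_1\setminus\cC$ and $q\in\cE_2\setminus\cC$, and $p,q$ can be taken as the first completing vectors of an adapted basis. If one space strictly contains the other, then $z$ can be taken as the first completing vector of the larger one. If the spaces are equal, then $z$ can be taken as the first basis vector of $\cC$.

So there are $g_k\in G$ with $g_k(x-y)\to w$, and automorphisms $h_k$ tending to the identity with $h_kg_k(x-y)=w$. As in i), $X_1:=X_0h_kg_k$ has the required properties for large $k$. \qed

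\begin{thebibliography}{99}

\bibitem{AT} M. Ak\c{c}akaya, V. Tarokh, New conditions for sparse phase retrieval, preprint, 2013.

\bibitem{ABDE} T. Amir, T. Bendory, N. Dym, D. Edidin, The stability of generalized phase retrieval problem over compact groups, arXiv:2505.04190.

\bibitem{BCE} R. Balan, P. Casazza, D. Edidin, On signal reconstruction without phase, Appl. Comput. Harmon. Anal. 20 (2006).

\bibitem{BDES} T. Bendory, N. Dym, D. Edidin, A. Suresh, A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM, arXiv:2405.04354.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{BGMV} P. Breiding, F. Gesmundo, M. Micha{\l}ek, N. Vannieuwenhoven, Algebraic compressed sensing, Appl. Comput. Harmon. Anal. 65 (2023).

\bibitem{Dok} I. Dokmani\'c, Permutations unlabeled beyond sampling unknown, IEEE Signal Process. Lett. 26 (2019); arXiv:1812.00498.

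\bibitem{HLS} D. Han, F. Lv, W. Sun, Recovery of signals from unordered partial frame coefficients, Appl. Comput. Harmon. Anal. 44 (2018).

\bibitem{Harris} J. Harris, Algebraic Geometry: A First Course, Springer, 1992.

\bibitem{LS} F. Lv, W. Sun, Real phase retrieval from unordered partial frame coefficients, Adv. Comput. Math. 44 (2018).

\bibitem{PT} L. Peng, M. C. Tsakiris, Homomorphic sensing of subspace arrangements, Appl. Comput. Harmon. Anal. 55 (2021); arXiv:2006.05158.

\bibitem{PWT} L. Peng, B. Wang, M. C. Tsakiris, Homomorphic sensing: sparsity and noise, ICML, 2021.

\bibitem{SB} M. Slawski, E. Ben-David, Linear regression with sparsely permuted data, Electron. J. Stat. 13 (2019).

\bibitem{Tsa} M. C. Tsakiris, Determinantal conditions for homomorphic sensing, Linear Algebra Appl. 656 (2023); arXiv:1812.07966.

\bibitem{TP} M. C. Tsakiris, L. Peng, Homomorphic sensing, ICML, 2019; arXiv:1901.07852.

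\bibitem{UHV} J. Unnikrishnan, S. Haghighatshoar, M. Vetterli, Unlabeled sensing with random linear measurements, IEEE Trans. Inform. Theory 64 (2018).

\bibitem{WX} Y. Wang, Z. Xu, Phase retrieval for sparse signals, Appl. Comput. Harmon. Anal. 37 (2014).

\bibitem{Xu} Z. Xu, The minimal measurement number for low-rank matrix recovery, Appl. Comput. Harmon. Anal. 44 (2018).

\end{thebibliography}

\end{document}
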